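\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\err}{\mathrm{Err}}
\DeclareMathOperator{\Log}{Log}

\title{Blind densities for community detection\\ using network embedding algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
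DeepWalk and node2vec embed a network using the co-occurrences of nodes along random walks. In their matrix factorization form, communities are found by clustering the leading eigenvectors of the entrywise logarithm of a co-occurrence matrix. On stochastic block models this is known to work once the network is dense enough for the chosen window, and one might expect that more edges can only help.

We show that this is false. For two symmetric communities there are \emph{blind densities}, with average degree of order $n^{1/t}$, at which the two-dimensional embedding misclassifies a fraction $\Phi(-1)\approx 15.9\%$ of the nodes, although recovery is exact at slightly lower and slightly higher densities. The fraction does not depend on the strength of the communities, the window, the number of negative samples or the backtracking weight. We count the blind densities at each scale $t\ge3$ in the window and find the limiting error curve around them. The proofs rest on an operator norm expansion of the factorized matrix in a regime where its entries do not concentrate.
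\end{abstract}

\section{Introduction}

A common way to analyze a large network is to map its nodes into a Euclidean space and then use standard tools such as $k$-means. Two widely used maps are DeepWalk, due to Perozzi, Al-Rfou and Skiena~\cite{PAS}, and node2vec, due to Grover and Leskovec~\cite{GL}. Both record how often two nodes appear between $t_L$ and $t_U$ steps apart on a random walk. Following Levy and Goldberg~\cite{LG} and Qiu et al.~\cite{Qiu}, they are often studied as low-rank factorizations of a matrix $M$, the entrywise logarithm of the normalized co-occurrences.

Barot, Bhamidi and Dhara~\cite{BBD} analyzed this factorization on the stochastic block model (SBM) with $n$ nodes and average degree $d$. They proved almost exact recovery when $d^{t_L}/n$ grows fast enough, and showed that $M$ is far from its noiseless counterpart when $d^{t_U}/n\to0$. Between these regimes lie the scales $d^t\asymp n$, $t_L\le t\le t_U$. At such a scale, walks longer than $t$ join all pairs of nodes, shorter walks join almost none, and the number of paths of length $t$ between two nodes is asymptotically Poisson. This leads to our question:
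\begin{quote}
\emph{Fix the algorithm and the ratios of the edge probabilities, and let the density increase through the scale $d^t\asymp n$. Once the communities have been recovered, can they be lost again?}
\end{quote}
They can, even though the degree is a power of $n$ and the statistical problem is easy. Let $d^t/n\to\lambda\in(0,\infty)$, where $t\ge3$ lies in the window. We prove the following.
\begin{enumerate}
\item[(R1)] For every SBM with equal expected degrees, $M$ is an explicit block matrix of Poisson averages plus an explicit random matrix of bounded rank, up to an error $\oP(n/\sqrt d)$ in operator norm. If the matrix of Poisson averages is nonsingular, recovery is exact (cf.~Theorems~\ref{thm:expansion} and~\ref{thm:exact}).
\item[(R2)] For two symmetric communities, call $\lambda$ \emph{blind} if the community eigenvalue of the block matrix vanishes. At each scale $t<t_U$ there is exactly one blind density if the model is disassortative, and none if it is assortative. At the scale $t=t_U$ there are exactly two in either case, provided $b(t_U-t_L+1)\ge3$, where $b$ is the number of negative samples (cf.~Theorem~\ref{thm:count}).
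\item[(R3)] At a blind density the proportion of misclassified nodes tends to $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. We find the limiting error throughout a window of relative width $d^{-1/2}$ around it (cf.~Theorem~\ref{thm:error}).
\end{enumerate}
For the usual window $[1,10]$ and any $b$, this gives two blind densities for every assortative symmetric two-community model and nine for every disassortative one.

The works closest to ours are~\cite{BBD} and that of Zhang and Tang~\cite{ZT}, who proved exact recovery for the DeepWalk factorization when $t_L$ is large enough for the sparsity. Both compare $M$ entry by entry with a noiseless matrix, which requires $d^{t_L}\gg n$. Result (R1) gives exact recovery without this condition. It allows $t_L=1$ and is the same for DeepWalk and node2vec. Kojaku, Radicchi, Ahn and Fortunato~\cite{KRAF} replace the logarithm by a linear function and argue that long windows reach the detectability limit. For DeepWalk, neither the noiseless matrix nor its linearization depends on the density, so these approaches cannot see (R2) or (R3). Davison, Morgan and Ward~\cite{DMW} and Harker and Bhaskara~\cite{HB} give guarantees for different estimators, obtained by optimizing the skip-gram loss directly.

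The idea of replacing an entrywise nonlinearity by its best linear approximation comes from kernel random matrices~\cite{EK,CS}. Feldman~\cite{Fel} and Guionnet, Ko, Krzakala, Mergny and Zdeborov\'a~\cite{GKKMZ} developed it for spiked matrices with independent noise, including transformations whose linear coefficient vanishes. Path counts are dependent, and their dependence is what produces the constant $\Phi(-1)$.

\paragraph*{Organization.}
Section~\ref{sec:setup} sets up the model and the algorithm, and Section~\ref{sec:main} states the results. Section~\ref{sec:paths} contains the estimates on path counts. The theorems are proved in Section~\ref{sec:analysis}, using a fact about $k$-means from Appendix~\ref{app}.

\section{Problem Setup}\label{sec:setup}

\paragraph*{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product and $\one_{\cC}$ for the indicator vector of $\cC$. A \emph{path} is a walk with no repeated node. Put $\Log x=\log x$ for $x>0$ and $\Log0=0$.

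As in~\cite{EKY}, $X\prec Y$ or $X=\Op(Y)$ means that $\PR(|X|>n^{\delta}Y)\le n^{-C}$ for all $\delta,C>0$ and all large $n$, uniformly in any indices. This relation survives sums and maxima over polynomially many indices. If $X$ is bounded by a power of $n$ and $Y$ is a product of powers of $n$ and $d$, it also survives taking expectations and conditional expectations, by Markov's inequality. We use these facts without comment.

\subsection{Stochastic Block Model}
The nodes are split into communities $\cC_1,\dots,\cC_K$ of sizes $\pi_an$, and $g(i)$ is the community of $i$. Here $K$ and the $\pi_a>0$ are fixed. Let $B$ be a fixed symmetric matrix with positive entries such that $\sum_c B_{ac}\pi_c=1$ for all $a$, and set $P_{ij}=\frac dnB_{g(i)g(j)}$. The graph $G$ has adjacency matrix $A$, with $A_{ii}=0$ and independent $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. Let $d_i$ be the degree of $i$, and put
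\[
E=A-P,\qquad \epsilon_i=\frac{d_i}{d}-1=\frac{(E\one)_i}{d},\qquad R^{(r)}=\frac{n}{d^r}P^r .
\]
The entry $R^{(r)}_{ij}$ is positive, depends only on $g(i),g(j)$, and does not depend on $n$ or $d$.

In the \emph{symmetric model} there are two communities of equal size, with labels $\sigma_i\in\{\pm1\}$, and
\[
P_{ij}=\frac dn(1+\theta\sigma_i\sigma_j),\qquad 0<|\theta|<1 .
\]
It is assortative if $\theta>0$ and disassortative if $\theta<0$. Here $R^{(r)}_{ij}=1+\theta^r\sigma_i\sigma_j$.

\subsection{DeepWalk and node2vec}
We use the setting of~\cite[Section 2.2]{BBD}. The walk starts on a uniform directed edge. At each step it gives weight $\alpha$ to the node it has just left and weight $1$ to every other neighbor. This is node2vec with in-out parameter one, and $\alpha=1$ is DeepWalk. The probability of seeing $i$ and then $j$ after $r$ steps, divided by the product of the stationary probabilities of $i$ and $j$, is
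\begin{equation}\label{eq:T}
T^{(r)}_{ij}=\frac{\sum_vd_v}{d_id_j}\sum_{\text{walks }i=i_0,\dots,i_r=j}\alpha^{\#\{s:\,i_s=i_{s-2}\}}\prod_{s=1}^{r-1}\frac1{d_{i_s}-1+\alpha}.
\end{equation}
Fix integers $1\le t_L\le t_U<l$ and $b\ge1$, where $l$ is the length of each walk. As the number of walks tends to infinity, the matrix to be factorized becomes
\[
M_{ij}=\Log\Big(\frac1b\sum_{r=t_L}^{t_U}w_rT^{(r)}_{ij}\Big),\qquad w_r=\frac{l-r}{\sum_{s=t_L}^{t_U}(l-s)} .
\]
As in~\cite{BBD}, pairs that never co-occur get the value $0$. Sums over $r$ always run within the window. The following is assumed throughout.

\begin{assumption}
There is a fixed integer $t\ge3$ with $t_L\le t\le t_U$ such that $\lambda_n:=d^t/n\to\lambda\in(0,\infty)$. Also $n^{-C}\le\alpha\le C$ for some constant $C$.
\end{assumption}

\subsection{Spectral recovery using the \texorpdfstring{$M$}{M}-matrix}
We study the algorithm of~\cite[Section 2.3]{BBD}, with a $k$-means tolerance $\varepsilon_n\ge0$ that tends to zero.

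\begin{algo}\label{algo}\leavevmode
\begin{enumerate}
\item[(S1)] Let $V\in\R^{n\times K}$ consist of orthonormal eigenvectors of $M$ for its $K$ eigenvalues of largest absolute value.
\item[(S2)] Find $K$ centers whose $k$-means cost for the rows of $V$ is within a factor $1+\varepsilon_n$ of the minimum, and assign each node to a nearest center.
\end{enumerate}
\end{algo}
Let $\err$ be the proportion of misclassified nodes, minimized over relabelings. \emph{Exact recovery} means that $\PR(\err=0)\to1$.

\section{Main results}\label{sec:main}

\subsection{Results for general block models}
Let $Z_{ij}$ be Poisson with mean $\mu_{ij}=\lambda R^{(t)}_{ij}$. It models the number of paths of length $t$ from $i$ to $j$. Each such path adds about $\omega$ to the normalized co-occurrence, and the longer walks add about $\kappa_{ij}$, where
\[
\omega=w_t/\lambda,\qquad \kappa_{ij}=\sum_{r>t}w_rR^{(r)}_{ij}.
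\]
For integers $k\ge0$ define, with $0/0=0$,
\[
f_{ij}(k)=\Log\frac{\omega k+\kappa_{ij}}b,\qquad \chi_{ij}(k)=\one\{\omega k+\kappa_{ij}>0\},\qquad q_{ij}(k)=\frac{\chi_{ij}(k)}{\omega k+\kappa_{ij}},
\]
and let
\[
F_{ij}=\E f_{ij}(Z_{ij}),\quad J_{ij}=\E f_{ij}(Z_{ij}+1)-F_{ij},\quad \bar\chi_{ij}=\E\chi_{ij}(Z_{ij}),\quad \bar q_{ij}=\E q_{ij}(Z_{ij}).
\]
These are analytic functions of $\lambda>0$ that depend on $i,j$ only through their communities. We write $F(\lambda)$ for the $K\times K$ matrix of values of $F_{ij}$.

\begin{thm}\label{thm:expansion}
Evaluate the coefficients above at $\lambda_n$. Let $L^{(r)}=ER^{(r-1)}/d$, and define $n\times n$ matrices by
\[
\bar M_{ij}=F_{ij},\qquad \Delta_{ij}=\lambda_nJ_{ij}L^{(t)}_{ij}+\bar q_{ij}\sum_{r>t}w_rL^{(r)}_{ij}-\bar\chi_{ij}\epsilon_i .
\]
Then $\|\Delta\|\prec nd^{-1/2}$ and $\|M-\bar M-\Delta-\Delta^T\|=\OP(nd^{-3/5})$.
\end{thm}

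Both $\bar M$ and $\Delta$ have rank at most $K$. When $\bar M$ has full rank, it alone determines the outcome.

\begin{thm}\label{thm:exact}
If $F(\lambda)$ is nonsingular, then Algorithm~\ref{algo} achieves exact recovery.
\end{thm}

\subsection{Results for two symmetric communities}
In the symmetric model we replace the subscript $ij$ by the sign of $\sigma_i\sigma_j$. The vectors $\one$ and $\sigma$ are eigenvectors of $\bar M$, with eigenvalues $n(F_++F_-)/2$ and $nD/2$, where
\[
D(\lambda)=F_+(\lambda)-F_-(\lambda).
\]
We call $\lambda$ a \emph{blind density} if $D(\lambda)=0$, and call it simple if $D'(\lambda)\ne0$.

\begin{thm}\label{thm:count}
In the symmetric model the following hold.
\begin{enumerate}[(a)]
\item Let $t<t_U$. If $\theta>0$, there is no blind density. If $\theta<0$, there is exactly one, and it is simple.
\item Let $t=t_U$. If $b(t_U-t_L+1)\ge3$, there are exactly two blind densities, both simple. If this product equals $2$ there are at most two, and if it equals $1$ there is none.
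\end{enumerate}
Moreover, $F_++F_-<0$ at every blind density, and for all $\lambda$ if $t<t_U$.
\end{thm}

The size of the random term at a blind density is measured by $\tau\ge0$, where
\begin{equation}\label{eq:tau}
\tau^2=(\lambda D'(\lambda))^2+(1-\theta^2)\eta^2,\qquad
\eta=\lambda\theta^{t-1}(J_++J_-)+(\bar q_++\bar q_-)\sum_{r>t}w_r\theta^{r-1}.
\end{equation}
Our main result is the following.

\begin{thm}\label{thm:error}
Consider Algorithm~\ref{algo} in the symmetric model.
\begin{enumerate}[(a)]
\item If $\lambda$ is not blind and $F_+(\lambda)+F_-(\lambda)\ne0$, then recovery is exact. This covers all $\lambda$ in a punctured neighborhood of each blind density, and every $\lambda$ that is not blind if $t<t_U$.
\item If $\lambda$ is blind, then $\tau>0$. If also $\sqrt d\,(\lambda_n/\lambda-1)\to x\in\R$, then
\[
\err\xrightarrow{\ \PR\ }\Phi\big(-|z|-\sqrt{1+z^2}\,\big),\qquad z=\frac{\lambda D'(\lambda)}{2\tau}\,x .
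\]
In particular, if $d=(\lambda n)^{1/t}$, then $\err\to\Phi(-1)=0.1586\ldots$ in probability.
\end{enumerate}
\end{thm}

\begin{rem}[Two mechanisms]
Let $t<t_U$ and $\theta<0$. Walks of lengths $t$ and $t+1$ then carry signals of opposite sign. For small $\lambda$, the paths of length $t$ sit on few pairs and the logarithm suppresses them. For large $\lambda$ they dominate. In between the signals cancel, whatever the value of $b$ or the convention for $\log0$. For $t=t_U$ the convention is the cause: a pair that co-occurs rarely has a negative entry, while a pair that never co-occurs has entry $0$. This inconsistency was pointed out for word embeddings in~\cite{LG}.
\end{rem}

\begin{rem}[Between the blind densities]
If $\theta>0$, $t=t_U$ and $b(t_U-t_L+1)\ge3$, then $D<0$ on the whole interval between the two blind densities (see Section~\ref{sec:noiseless}). There $M$ presents an assortative network as disassortative. Let $\Pi$ project onto the eigenvectors of $M$ with nonnegative eigenvalues. The identity $(M-\frac n2D)\Pi\sigma=\Pi(M-\bar M)\sigma$ and Theorem~\ref{thm:expansion} give $\|\Pi\sigma\|=\oP(\sqrt n)$. So on this interval the best tied factorization $M\approx YY^T$, of any dimension, has column space asymptotically orthogonal to the labels.
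\end{rem}

\begin{rem}[Scope]
Theorem~\ref{thm:error} concerns embedding dimension $K=2$, as prescribed in~\cite{BBD}. Its proof shows that in case (b) the vector $\sigma$ lies asymptotically in the span of the top three eigenvectors, so one extra dimension restores the signal. We do not treat the scales $t\le2$, or the isolated $\lambda$ at the scale $t=t_U$ for which $F_++F_-=0$.
\end{rem}

\paragraph*{Proof outline.}
Pairs at distance less than $t$ fill a fraction of order $1/d$ of each row and can be ignored. For the other pairs, $M_{ij}$ is a function of the number $N_{ij}$ of paths of length $t$, with corrections of order $d^{-1/2}$. We show that in operator norm a function of $N$ can be replaced by its linear regression under the Poisson law (Proposition~\ref{prop:linearize}). To do so, we delete two nodes and use the independence of their edges in a fourth moment computation. At a blind density, what remains of $M$ apart from its top eigenvalue is a multiple of $\sigma\xi^T+\xi\sigma^T$, where $\xi$ has approximately standard normal entries. Whatever the multiple, its eigenvectors are $\sigma\pm\xi$, and a fraction $\Phi(-1)$ of their entries have the wrong sign.

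\section{Path counting at the critical density}\label{sec:paths}

In this section all coefficients are evaluated at $\lambda_n$. Note that $n\asymp d^t$ and $P_{ij}\asymp d^{1-t}$. Let $N^{(r)}_{ij}$ count the paths of length $r$ from $i$ to $j$, and let $S^{(r)}_{ij}$ be the sum of $\epsilon_v$ over these paths and their interior nodes $v$. Both vanish for $i=j$. Put
\[
N=N^{(t)},\qquad S=S^{(t)},\qquad X=\sum_{r>t}w_r\Big(\frac n{d^r}N^{(r)}-R^{(r)}\Big).
\]
A family of functions $h=(h_{ij})$ on the nonnegative integers, possibly depending on $n$, is \emph{admissible} if $h_{ij}$ depends on $i,j$ only through their communities and $|h_{ij}(k)|\le C(1+k)$. We write $h(N)$ for the matrix $(h_{ij}(N_{ij}))$. Our goal is the following result.

\begin{prop}\label{prop:linearize}
Let $h$ be admissible. Then $\|H\|=\OP(nd^{-3/5})$ in each of these cases:
\begin{enumerate}[(a)]
\item $H=h(N)$, where $\E h_{ij}(Z_{ij})=\E h_{ij}(Z_{ij}+1)=0$ for all $i,j$;
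\item $H=h(N)\circ X$, where $\E h_{ij}(Z_{ij})=0$ for all $i,j$;
\item $H=h(N)\circ S$.
\end{enumerate}
\end{prop}

\subsection{Bounding path counts}

\begin{lem}\label{lem:basic}
For all communities $a,c$, all nodes $u$ and each fixed $r$:
\begin{enumerate}[(a)]
\item $(E\one_{\cC_c})_u\prec\sqrt d$, \ $\one_{\cC_a}^TE\one_{\cC_c}\prec\sqrt{nd}$ and $\|E\|\prec\sqrt d$. In particular $\epsilon_u\prec d^{-1/2}$.
\item $\sum_{v\in\cC_c}A_{uv}\epsilon_v\prec1$.
\item The number of paths of length $r$ between two given nodes, and the number of cycles of length $r$ through a given node, are $\Op(\max\{1,d^{r-t}\})$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from the scalar and matrix Bernstein inequalities~\cite{Tropp}.

For (b), condition on the set $\mathcal N$ of neighbors of $u$ in $\cC_c$, which has size $\Op(d)$. The sum equals $d^{-1}\sum_{v\in\mathcal N}\sum_kE_{vk}$. The terms with $k\in\{u,v\}$ contribute $\Op(d)$ to the double sum. The rest is a sum of independent centered variables bounded by $2$, with total variance $\Op(d^2)$. By Bernstein's inequality it is also $\Op(d)$.

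For (c) with $r\le t$ we use the standard moment argument for extension counts (cf.~\cite{Spencer}). The $m$-th moment is a sum, over finitely many shapes of unions of $m$ paths or cycles, of terms $O(n^v(d/n)^e)$. Here $e$ is the number of edges of the union and $v$ is the number of its nodes other than the given ones. Traverse the paths in order, regarding the given nodes as already seen. The new edges split into runs that begin and end at nodes already seen. A run of $s\le t$ edges has $s-1$ new nodes and contributes the factor $d^s/n=O(1)$. So every moment is bounded, and the count is $\Op(1)$. For $r>t$, choose the first $r-t$ steps in $\Op(d^{r-t})$ ways and apply the case $r=t$.
\end{proof}

\begin{lem}\label{lem:linear}
For fixed $r\ge t$, we have $\|L^{(r)}\|\prec nd^{-1/2}$ and
\[
\Big\|\frac n{d^r}N^{(r)}-R^{(r)}-L^{(r)}-(L^{(r)})^T\Big\|\prec\frac nd .
\]
\end{lem}
\begin{proof}
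The first bound follows from $\|E\|\prec\sqrt d$. A walk that is not a path has a step with at most $r$ possible targets. So the nonnegative symmetric matrix $A^r-N^{(r)}$ has row sums, and hence norm, $\Op(d^{r-1})$. Expand $A^r=(P+E)^r$, noting that $\|P\|=d$. A word with at least two factors $E$ has norm $\Op(d^{r-1})$. So does a word containing $PEP$, because Lemma~\ref{lem:basic}(a) gives $\|PEP\|\prec d^2\sqrt{nd}/n\le d^2$. The remaining words are $P^r$, $EP^{r-1}$ and $P^{r-1}E$.
\end{proof}

We next separate the last edge of a path from the others. Fix nodes $j,j'$, possibly equal, and let $G'$ be $G$ with these nodes deleted. Write $\E'$ for expectation given $G'$. For nodes $i,k,v$ of $G'$, let $\epsilon'_v=\deg_{G'}(v)/d-1=\epsilon_v+O(1/d)$. Let $Q^{(r)}_{ik}$ count the paths of length $r-1$ from $i$ to $k$ in $G'$, and let $W^{(r)}_{ik}$ be the sum of $\epsilon'_v$ over these paths and their nodes $v\ne i$. We omit the superscript when $r=t$. By Lemma~\ref{lem:basic}, $Q_{ik}\prec1$ and $W^{(r)}_{ik}\prec d^{-1/2}Q^{(r)}_{ik}$.

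\begin{lem}\label{lem:Q}
For distinct nodes $i,i'$ of $G'$ and fixed $r\ge t$:
\begin{enumerate}[(a)]
\item $\sum_kQ^{(r)}_{ik}P_{kj}=(P^r)_{ij}(1+\Op(d^{-1/2}))$ and $\sum_kW^{(r)}_{ik}P_{kj}\prec d^{r-t-1}$.
\item $\sum_kQ_{ik}Q_{i'k}\prec d^{t-2}$ and $\sum_kQ_{ik}(Q_{ik}-1)\prec d^{t-2}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) A path of bounded length in $G'$ that ends at $u$ can be extended by one step into $\cC_c$ in $(P\one_{\cC_c})_u(1+\Op(d^{-1/2}))$ ways. Iterating this gives the first claim.

For the second, consider the contribution of the node $v$ in position $s$, where $1\le s\le r-1$. Fix the first $s-1$ steps, ending at $u$, and the community $c$ of $v$. For each possible $v$, the sum of $P_{kj}$ over the continuations of the path is $(P^{r-s})_{vj}(1+\Op(d^{-1/2}))$. The main factor is $O(d^{r-s-t})$ and is the same for all $v\in\cC_c$. The possible $v$ are all but $O(1)$ of the neighbors of $u$ in $\cC_c$. Hence $\sum_v\epsilon'_v\prec1$ by Lemma~\ref{lem:basic}(b), and also $d^{-1/2}\sum_v|\epsilon_v'|\prec1$. Each of the $\Op(d^{s-1})$ initial pieces thus contributes $\Op(d^{r-s-t})$.

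(b) The first sum counts pairs of paths of length $t-1$, from $i$ and from $i'$, with a common endpoint $k$. Let $v$ be the first node of the second path that lies on the first path. Suppose it has position $s$ on the first path and $s'$ on the second. The two initial pieces form a path of length $s+s'\ge1$ from $i$ to $i'$. Choose this path, then the shorter of the two remaining pieces, which determines $k$, and finally the other piece, which has given endpoints. By Lemma~\ref{lem:basic}(c), the number of choices is
\[
\prec\max\{1,d^{s+s'-t}\}\,d^{t-1-\max(s,s')}=\max\{d^{t-1-\max(s,s')},d^{\min(s,s')-1}\}\le d^{t-2}.
\]
The second sum counts ordered pairs of distinct paths from $i$ with a common endpoint. Suppose they agree for exactly $a$ steps, up to a node $u$. Let $v$ be the next node of the second path that lies on the first, and let it come $s$ and $s'$ steps after $u$ on the two paths. The pieces from $u$ to $v$ form a cycle through $u$. The same reasoning bounds the count by $\Op(d^a\max\{1,d^{s+s'-t}\}d^{t-1-a-\max(s,s')})=\Op(d^{t-2})$.
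\end{proof}

The variables $A_{kj}$, $k\in G'$, are independent of $G'$. Define
\begin{equation}\label{eq:primed}
N'_{ij}=\sum_kQ_{ik}A_{kj},\qquad S'_{ij}=\sum_kW_{ik}A_{kj},\qquad X'_{ij}=\sum_kx_{ik}A_{kj}-\kappa_{ij},
\end{equation}
where $x_{ik}=\sum_{r>t}w_rnd^{-r}Q^{(r)}_{ik}\prec1/d$. For coefficients $c_k$ determined by $G'$, Bernstein's inequality gives $\sum_kc_k(A_{kj}-P_{kj})\prec\sqrt d\max_k|c_k|$. Together with Lemma~\ref{lem:Q}(a), this yields $X'_{ij}\prec d^{-1/2}$, and $\sum_kW^{(r)}_{ik}A_{kj}\prec d^{r-t-1}$ for $r>t$. When $j'=j$ we have $X'_{ij}=X_{ij}$, and the last sum equals $S^{(r)}_{ij}+O(N^{(r)}_{ij}/d)$. Hence, for $i\ne j$,
\begin{equation}\label{eq:pointwise}
N_{ij}\prec1,\qquad S_{ij}\prec d^{-1/2},\qquad X_{ij}\prec d^{-1/2},\qquad \frac n{d^r}S^{(r)}_{ij}\prec\frac1d\quad(r>t).
\end{equation}

\subsection{Linearizing functions of path counts}
Let $I_i=\{k:Q_{ik}>0\}$.

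\begin{lem}\label{lem:poisson}
Let $I\subset I_i$ be determined by $G'$, with $|I_i\setminus I|\prec d^{t-2}$, and let $U=\sum_{k\in I}Q_{ik}A_{kj}$. For admissible $h$,
\[
\E'h_{ij}(U)=\E h_{ij}(Z_{ij})+\Op(d^{-1/2}).
\]
If $\E h_{ij}(Z_{ij})=\E h_{ij}(Z_{ij}+1)=0$, then $\E'h_{ij}(U)\prec1/d$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:Q}(b), only $\Op(d^{t-2})$ nodes $k$ have $Q_{ik}\ge2$. Removing them from $I$ changes $U$ with conditional probability $\Op(1/d)$. What remains is a sum of independent Bernoulli variables, whose mean is $\hat\mu=\mu_{ij}+\Op(d^{-1/2})$ by Lemma~\ref{lem:Q}(a). By Le Cam's inequality~\cite{LeCam}, its total variation distance from the Poisson law with mean $\hat\mu$ is at most $\hat\mu\max_kP_{kj}\prec 1/d$. All these variables are $\Op(1)$, so $\E'h_{ij}(U)=\hat h(\hat\mu)+\Op(1/d)$, where $\hat h(\mu)$ is the mean of $h_{ij}$ under the Poisson law with mean $\mu$. Now $\hat h'(\mu_{ij})=\E h_{ij}(Z_{ij}+1)-\E h_{ij}(Z_{ij})$, and $\hat h',\hat h''$ are bounded on bounded sets. Taylor's formula gives both claims.
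\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linearize}]
The diagonal of $H$ is bounded, so we may set it to zero. In cases (b) and (c), replace $H$ by $\sqrt d\,H$. Then $H_{ij}\prec1$ in all cases, by~\eqref{eq:pointwise}. We use
\begin{equation}\label{eq:trace}
\E\|H\|^4\le\sum_{i,i',j,j'}\E\big[H_{ij}H_{i'j}H_{ij'}H_{i'j'}\big].
\end{equation}
Terms with a repeated index contribute $\Op(n^3)$.

Fix four distinct indices and let $G'$ be $G$ without $j,j'$. Define the four entries $H'$ as for $H$, but from the variables in~\eqref{eq:primed} and their analogues for $j'$. The expected number of paths of length $r$ from $i$ to $j$ through $j'$ is $O(d^{r-t}/n)$. Hence $\E|X_{ij}-X'_{ij}|=O(1/n)$. Also, outside an event of probability $O(1/n)$, we have $N_{ij}=N'_{ij}$ and $S_{ij}=S'_{ij}+O(N_{ij}/d)$. So replacing $H$ by $H'$ changes a term of~\eqref{eq:trace} by $\Op(1/n)$ in case (a), and by $\Op(d^{-1/2})$ in cases (b) and (c). The edges from $j$ and from $j'$ to $G'$ are independent, so the new term is
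\[
\E[\Gamma_j\Gamma_{j'}],\qquad\text{where }\Gamma_j=\E'[H'_{ij}H'_{i'j}].
\]

Write $N'_{ij}=U+Y$ and $N'_{i'j}=\tilde U+\tilde Y$, where $Y$ and $\tilde Y$ collect the terms with $k\in I_i\cap I_{i'}$. Given $G'$, the variables $U$, $\tilde U$ and the pair $(Y,\tilde Y)$ are independent. By Lemma~\ref{lem:Q}(b), $|I_i\cap I_{i'}|\prec d^{t-2}$, so Lemma~\ref{lem:poisson} applies to $U$ and $\tilde U$. Moreover, the event $\mathcal B$ that $j$ has a neighbor in $I_i\cap I_{i'}$ has conditional probability $\Op(1/d)$.

\medskip\noindent\textbf{Case (a).} Average first over $U$ and $\tilde U$. Off $\mathcal B$ we have $Y=\tilde Y=0$, and the contribution to $\Gamma_j$ is $\Op(d^{-2})$ by Lemma~\ref{lem:poisson}. On $\mathcal B$ both $Y$ and $\tilde Y$ are positive. If one of them equals $1$, the corresponding factor averages to $\Op(d^{-1/2})$, by Lemma~\ref{lem:poisson} applied to $h(\cdot+1)$. This contributes $\Op(d^{-3/2})$. If both are at least $2$, then $j$ has either two neighbors in $I_i\cap I_{i'}$, which has conditional probability $\Op(d^{-2})$, or a neighbor $k$ with $Q_{ik},Q_{i'k}\ge2$. Therefore
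\[
\Gamma_j,\ \Gamma_{j'}\prec d^{-3/2}+m_{ii'},\qquad m_{ii'}=d^{1-t}\,\#\{k:Q_{ik}\ge2,\ Q_{i'k}\ge2\}.
\]
Lemma~\ref{lem:Q}(b) gives $m_{ii'}\prec1/d$. Since $Q$ is symmetric, it also gives $\sum_{i'}m_{ii'}\prec d^{1-t}d^{2(t-2)}=d^{t-3}$. Thus $\sum_{i'}m_{ii'}^2\prec nd^{-4}$, and
\[
\E\|H\|^4\prec n^3+n^4d^{-3}\prec n^4d^{-3},
\]
where the last step uses $t\ge3$.

\medskip\noindent\textbf{Case (b).} Replacing $N'_{ij},N'_{i'j}$ by $U,\tilde U$ matters only on $\mathcal B$, so it changes $\Gamma_j$ by $\Op(1/d)$. The node $j$ has at most $N'_{ij}+N'_{i'j}\prec1$ neighbors in $I_i\cup I_{i'}$. Since $x_{ik}\prec1/d$, deleting the terms with $k\in I_i\cup I_{i'}$ changes $\sqrt dX'_{ij}$ and $\sqrt dX'_{i'j}$ by $\Op(d^{-1/2})$. After these changes, $h_{ij}(U)$ is conditionally independent of the other three factors, and its conditional mean is $\Op(d^{-1/2})$. Hence $\Gamma_j\prec d^{-1/2}$.

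\medskip\noindent\textbf{Case (c).} Delete the terms with $k\in I_i\cap I_{i'}$ from $N'$ and $S'$, again at a cost $\Op(1/d)$. The two entries become conditionally independent, and the first has conditional mean
\[
\sqrt d\sum_{k\in I_i\setminus I_{i'}}W_{ik}P_{kj}\,\E'h_{ij}(U_k+Q_{ik}),
\]
where $U_k$ is $U$ without its $k$-th term. If $Q_{ik}=1$, Lemma~\ref{lem:poisson} shows that the last factor is $\E h_{ij}(Z_{ij}+1)+\Op(d^{-1/2})$. We have $\sqrt d\sum_k|W_{ik}|P_{kj}\prec1$, and the $\Op(d^{t-2})$ nodes of $I_i$ with $Q_{ik}\ge2$ or $k\in I_{i'}$ contribute $\Op(1/d)$ to this sum. So the mean equals
\[
\sqrt d\;\E h_{ij}(Z_{ij}+1)\sum_kW_{ik}P_{kj}+\Op(d^{-1/2}),
\]
which is $\Op(d^{-1/2})$ by Lemma~\ref{lem:Q}(a). Hence $\Gamma_j\prec d^{-1/2}$.

\medskip
Undoing the scaling in (b) and (c), we get $\E\|H\|^4\prec n^4d^{-5/2}$ in all three cases. As $5/8>3/5$, Markov's inequality completes the proof.
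\end{proof}

\section{Analysis of spectral clustering}\label{sec:analysis}

We first study the deterministic matrix $\bar M$ and prove Theorem~\ref{thm:count}. We then prove the expansion of $M$, and finally compute the number of misclassified nodes.

\subsection{Analysis of the averaged \texorpdfstring{$M$}{M}-matrix}\label{sec:noiseless}
Consider the symmetric model, and put $a_\pm=1\pm\theta^t\in(0,2)$. We use Laguerre's form of Descartes' rule of signs~\cite[Part V, Chapter 1]{PS}: if $\psi$ is not almost everywhere zero and $\int_0^\infty e^{-\lambda u}\psi(u)\,du$ converges absolutely for $\lambda>0$, then its number of zeros in $(0,\infty)$, counted with multiplicity, is at most the number of sign changes of $\psi$.

\begin{lem}\label{lem:laplace}
Let $\ell_\pm(y)=\kappa_\pm y+a_\pm(1-e^{-w_ty})$. Put $y_\pm(u)=b\,\ell_\pm^{-1}(u)$ for $0<u<\ell_\pm(\infty)$. If $t=t_U$, so that $\ell_\pm(\infty)=a_\pm$, put $y_\pm(u)=u-a_\pm$ for $u>a_\pm$. Then
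\[
D(\lambda)=\lambda\int_0^\infty e^{-\lambda u}\log\frac{y_-(u)}{y_+(u)}\,du .
\]
\end{lem}
\begin{proof}
Drop the subscript. Let $Y=\omega Z+\kappa$, and let $U$ be an independent exponential variable with rate $\lambda$. Then
\[
\PR(U/Y>y)=\E e^{-\lambda yY}=e^{-\lambda\ell(y)}=\PR(U>\ell(y)).
\]
So $U/Y$ has the law of $\ell^{-1}(U)$, where both may be infinite. It follows that
\[
F=\E[\log(Y/b);Y>0]=\PR(Y>0)\,\E\log U-\E[\log y(U);U<\ell(\infty)].
\]
If $t=t_U$, then $\PR(Y=0)\,\E\log U=\E[\log(U-a);U>a]$, by the lack of memory of $U$. In all cases $F=\E\log U-\E\log y(U)$, and the claim follows by subtraction.
\end{proof}

For $t=t_U$ we need one more fact. Let $\hat b=b/w_{t_U}$ and, for fixed $\lambda$, let $\gamma=\log(\hat b\lambda)$. Let $\Psi(\mu)$ be the mean of $f(k)=\Log(k/(\hat b\lambda))$ under the Poisson law with mean $\mu$. Then $F_\pm=\Psi(\lambda a_\pm)$ and $J_\pm=\Psi'(\lambda a_\pm)$. With $\nabla$ the forward difference,
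\begin{equation}\label{eq:Psi}
e^\mu\Psi^{(m)}(\mu)=\sum_{k\ge0}\nabla^mf(k)\frac{\mu^k}{k!},\qquad \nabla f(0)=-\gamma,\qquad\nabla f(k)=\log(1+1/k)\quad(k\ge1).
\end{equation}
In particular, $e^\mu\Psi'$ is strictly increasing and $e^\mu\Psi''$ is strictly decreasing.

\begin{lem}\label{lem:slopes}
If $0<\mu_1<\mu_2$ and $\Psi(\mu_1)=\Psi(\mu_2)$, then $\Psi(\mu_1)<0$ and $\Psi'(\mu_1)+\Psi'(\mu_2)<0$.
\end{lem}
\begin{proof}
The function $\Psi'$ has a zero in $(\mu_1,\mu_2)$. It is negative before this zero and positive after it. As $\Psi(0)=0$, the first claim follows. Suppose that the second fails, and let $\mu_3\in(\mu_1,\mu_2]$ be the first point at which $\Psi'=-\Psi'(\mu_1)$. Then $\Psi''(\mu_3)\ge0$. So on $[\mu_1,\mu_3)$ the function $\Psi''=e^{-\mu}\cdot e^\mu\Psi''$ is a product of positive, strictly decreasing functions. Thus $\Psi'$ is strictly concave there, with opposite values at the two ends, and $\int_{\mu_1}^{\mu_3}\Psi'>0$. Since $\Psi'>0$ on $[\mu_3,\mu_2]$, we get $\Psi(\mu_2)>\Psi(\mu_1)$, a contradiction.
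\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
\emph{Part (a).} We have
\[
\frac{\ell_+(y)-\ell_-(y)}{2y}=\sum_{r>t}w_r\theta^r+\theta^t\,\frac{1-e^{-w_ty}}y .
\]
If $\theta>0$, this is positive, so $y_->y_+$ and $D>0$. If $\theta<0$, it moves monotonically from $\sum_{r\ge t}w_r\theta^r$ to $\sum_{r>t}w_r\theta^r$ as $y$ increases. These alternating sums have opposite signs, because $w_r|\theta|^r$ is strictly decreasing. So $\log(y_-/y_+)$ changes sign once, and $D$ has at most one zero counted with multiplicity. The function $\log(y_-/y_+)$ is bounded, and its limits at $0$ and $\infty$ are
\[
\log\frac{\kappa_++w_ta_+}{\kappa_-+w_ta_-}\qquad\text{and}\qquad\log\frac{\kappa_+}{\kappa_-}.
\]
These have opposite signs and, by Lemma~\ref{lem:laplace}, are the limits of $D$ at $\infty$ and $0$. So $D$ has a zero.

By Jensen's inequality, $F_\pm<\log(w_ta_\pm+\kappa_\pm)$. The two arguments add up to $2\sum_{r\ge t}w_r\le2$, so $F_++F_-<0$.

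\medskip\noindent\emph{Part (b).} Lemma~\ref{lem:slopes} gives $F_+=F_-<0$ at a blind density. Exchanging $a_+$ and $a_-$ only changes the sign of $D$, so assume $a_+>a_-$. Since $w_{t_U}$ is the smallest weight, $\hat b\ge b(t_U-t_L+1)$.

Suppose that $\hat b\ge2$. For $u<a_\pm$ we have $y_\pm(u)=\hat b\log\frac{a_\pm}{a_\pm-u}$. Thus $y_->y_+$ for $u<a_-$ and for $u>a_+$. In between, $y_+(u)\ge\hat bu/a_+>u>y_-(u)$. So $D$ has at most two zeros counted with multiplicity.

Suppose that $\hat b\ge3$. By~\eqref{eq:Psi}, $e^\mu\Psi'(\mu)\ge\mu\log2-\gamma$. Hence $D(\lambda)=\int_{\lambda a_-}^{\lambda a_+}\Psi'$ is positive for small and for large $\lambda$, and it suffices to show that $D(1)<0$. At $\lambda=1$ we have $\gamma>1$, so
\[
e\Psi'(1)\le-\gamma+\log2+\tfrac12\log\tfrac32+\sum_{k\ge3}\frac1{k\,k!}<-\gamma+0.97<0 .
\]
Also $\nabla^3f(0)=\log\frac38-\gamma$, and $\nabla^3f(k)\le\nabla^3f(1)=\log\frac{32}{27}$ for $k\ge1$. For $\mu\le2$ this gives
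\[
e^\mu\Psi'''(\mu)\le\log\tfrac38-1+(e^2-1)\log\tfrac{32}{27}<0 .
\]
So $\Psi'$ is concave on $[0,2]$, and $D(1)\le(a_+-a_-)\Psi'(1)<0$.

Finally, suppose that $b(t_U-t_L+1)=1$, so that $\hat b=1$. If $Z$ is Poisson with mean $2\lambda$, then $\E[1/Z\mid Z>0]\le\E[2/(Z+1)]<1/\lambda$. Jensen's inequality gives $\E[\log Z\mid Z>0]>\log\lambda$, that is, $\Psi(2\lambda)>0$. So $\varphi(s)=\Psi(\lambda+s)-\Psi(\lambda-s)$ is positive at $s=\lambda$. If $\varphi$ had a zero in $(0,\lambda)$, its derivative at the last such zero would be nonnegative, contrary to Lemma~\ref{lem:slopes}. Hence $D(\lambda)=\varphi(\lambda|\theta|^t)>0$.
\end{proof}

\subsection{Expansion of \texorpdfstring{$M$}{M} in operator norm}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Entrywise multiplication by a bounded matrix that is constant on blocks increases the operator norm by at most a constant factor. So the bound on $\Delta$ follows from Lemmas~\ref{lem:basic} and~\ref{lem:linear}.

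Call a pair $(i,j)$ \emph{far} if its distance in $G$ is at least $t$. A far pair is joined by no walk of length less than $t$. Consider a walk of length $r\ge t$ that joins it and is not a path. Erasing loops decomposes the walk into a path of some length $s$, with $t\le s<r$, and closed walks of total length $r-s$ attached to the nodes of that path. There are $\Op(d^{s-t})$ such paths, and $\Op(d^{m-1})$ closed walks of length $m\ge1$ at a given node. So there are $\Op(d^{r-t-1})$ walks of this kind, and they contribute $\Op(1/d)$ to~\eqref{eq:T}.

Since $\sum_vd_v=nd(1+\Op(1/d))$, a path contributes $nd^{-r}(1-\sum_v\epsilon_v+\Op(1/d))$ to~\eqref{eq:T}, where the sum is over all its nodes. By~\eqref{eq:pointwise}, far pairs therefore satisfy
\[
\sum_rw_rT^{(r)}_{ij}=(\omega N_{ij}+\kappa_{ij})(1-\epsilon_i-\epsilon_j)+X_{ij}-\omega S_{ij}+\Op(1/d).
\]
If $\omega N_{ij}+\kappa_{ij}=0$, then $t=t_U$, $N_{ij}=0$ and $M_{ij}=0$. Otherwise this quantity is bounded below by a positive constant, and we can expand the logarithm. In both cases,
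\begin{equation}\label{eq:entry}
M_{ij}=f_{ij}(N_{ij})-\chi_{ij}(N_{ij})(\epsilon_i+\epsilon_j)+q_{ij}(N_{ij})(X_{ij}-\omega S_{ij})+\Op(1/d).
\end{equation}
Each row has $\Op(d^{t-1})$ pairs that are not far. For these, \eqref{eq:entry} holds with error $\Op(1)$, since the bounds on $\alpha$ give $M_{ij}=O(\log n)$. The error in~\eqref{eq:entry} is thus a symmetric matrix whose absolute row sums, and hence norm, are $\Op(n/d)$.

Write $\simeq$ for equality up to a matrix of norm $\OP(nd^{-3/5})$. The family $h_{ij}(k)=f_{ij}(k)-F_{ij}-J_{ij}(k-\mu_{ij})$ satisfies the hypothesis of Proposition~\ref{prop:linearize}(a). With Lemma~\ref{lem:linear}, this gives
\[
f(N)\simeq\bar M+\lambda_nJ\circ\big(L^{(t)}+(L^{(t)})^T\big).
\]
The same argument shows that $\|\chi(N)-\bar\chi\|=\OP(nd^{-2/5})$. As $\max_i|\epsilon_i|\prec d^{-1/2}$, we may replace $\chi_{ij}(N_{ij})$ by $\bar\chi_{ij}$ in~\eqref{eq:entry}. Finally, Proposition~\ref{prop:linearize}(c) gives $q(N)\circ S\simeq0$, and Proposition~\ref{prop:linearize}(b) and Lemma~\ref{lem:linear} give
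\[
q(N)\circ X\simeq\bar q\circ X\simeq\bar q\circ\sum_{r>t}w_r\big(L^{(r)}+(L^{(r)})^T\big).
\]
Adding these terms yields $M\simeq\bar M+\Delta+\Delta^T$.
\end{proof}

\subsection{Computing the number of misclassified nodes}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\textbf{Step 1: Row sums.} We claim that for all $i$ and $c$,
\begin{equation}\label{eq:rows}
\sum_{j\in\cC_c}(M-\bar M)_{ij}\prec nd^{-1/2}.
\end{equation}
By~\eqref{eq:entry} and~\eqref{eq:pointwise}, it suffices to sum $f_{ij}(N_{ij})-F_{ij}$ over the $j\in\cC_c$ that are far from $i$. Explore $G$ from $i$, revealing all pairs with an endpoint within distance $t-2$ of $i$. This determines the far nodes, the set $I$ of nodes at distance $t-1$, and the number of paths of length $t-1$ from $i$ to each $k\in I$. For far $j$, this number is $Q_{ik}$, computed with $j'=j$, and $I$ is also the sphere of radius $t-1$ in $G'$. Moreover $|I_i\setminus I|\prec d^{t-2}$ and $N_{ij}=\sum_{k\in I}Q_{ik}A_{kj}$. The pairs $\{k,j\}$ in this sum have not been revealed. So the variables $f_{ij}(N_{ij})$ are conditionally independent, with means $F_{ij}+\Op(d^{-1/2})$ by Lemma~\ref{lem:poisson}. They are $O(\log n)$, and Hoeffding's inequality gives~\eqref{eq:rows}.

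\medskip\noindent\textbf{Step 2: Rows of $V$.} The matrix $\bar M$ has $K$ nonzero eigenvalues, all of order $n$. Let $V_0$ have columns $\one_{\cC_a}/\sqrt{|\cC_a|}$, which span its range. Theorem~\ref{thm:expansion} gives $\|M-\bar M\|=\OP(nd^{-2/5})$. By Weyl's inequality, the diagonal matrix $\Lambda$ of the selected eigenvalues satisfies $\|\Lambda^{-1}\|=\OP(1/n)$. By the Davis--Kahan theorem~\cite{YWS}, $\|V-V_0O\|=\OP(d^{-2/5})$ for some orthogonal $O$. Now
\[
V=\bar MV\Lambda^{-1}+(M-\bar M)V_0O\Lambda^{-1}+(M-\bar M)(V-V_0O)\Lambda^{-1}.
\]
The rows of the last two terms have norm $\oP(n^{-1/2})$, uniformly. For the second term this follows from~\eqref{eq:rows}, and for the third from the fact that the rows of $M-\bar M$ have norm $\Op(\sqrt n)$. Hence $\bar MV\Lambda^{-1}-V_0O$ has norm $\oP(1)$. Its rows are constant on communities, so they too have norm $\oP(n^{-1/2})$.

Thus the rows of $V$ are uniformly within $\oP(n^{-1/2})$ of those of $V_0O$. The latter take $K$ values, one for each community, at mutual distances at least $n^{-1/2}$. The optimal $k$-means cost is therefore $\oP(1)$. So the chosen centers include one within $\oP(n^{-1/2})$ of each of the $K$ values, and with probability tending to one every node is assigned correctly.
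\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Since $\det F=(F_++F_-)D$, part (a) follows from Theorems~\ref{thm:exact} and~\ref{thm:count}. We prove (b).

\medskip\noindent\textbf{Step 1: The random term.} Let $\zeta_i=\sigma_i(E\sigma)_i/d$. Then $L^{(r)}_{ij}=\epsilon_i+\theta^{r-1}\sigma_i\sigma_j\zeta_i$. So $\Delta_{ij}=p_\pm\epsilon_i\pm\eta_\pm\zeta_i$ when $\sigma_i\sigma_j=\pm1$, where
\[
p_\pm=\lambda J_\pm+\bar q_\pm\sum_{r>t}w_r-\bar\chi_\pm,\qquad \eta_\pm=\lambda\theta^{t-1}J_\pm+\bar q_\pm\sum_{r>t}w_r\theta^{r-1}
\]
are evaluated at $\lambda_n$. Equivalently,
\[
\Delta_{ij}=u_i+\sigma_i\sigma_jv_i,\qquad 2v_i=p\,\epsilon_i+\eta\,\zeta_i,
\]
where $p=p_+-p_-$, $\eta=\eta_++\eta_-$, and $u$ is a bounded linear combination of $\epsilon$ and $\zeta$. In particular $\|u\|^2=\OP(n/d)$. Differentiating the Poisson series for $F_\pm$ gives
\[
\lambda F_\pm'(\lambda)=\mu_\pm J_\pm-\E[\omega Z_\pm q_\pm(Z_\pm)]=\mu_\pm J_\pm-\bar\chi_\pm+\kappa_\pm\bar q_\pm=p_\pm\pm\theta\eta_\pm .
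\]
Hence $p+\theta\eta=\lambda D'$, and~\eqref{eq:tau} reads $\tau^2=p^2+2\theta p\eta+\eta^2$. If $t<t_U$, then $D'(\lambda)\ne0$ by Theorem~\ref{thm:count}. If $t=t_U$, then $\eta=\lambda\theta^{t-1}(J_++J_-)\ne0$ by Lemma~\ref{lem:slopes}. In both cases $\tau>0$. Put
\[
\xi_i=\frac{2\sqrt d}{\tau}\,\sigma_iv_i=\frac{\sigma_i}{\tau\sqrt d}\sum_k(p+\eta\sigma_i\sigma_k)E_{ik}.
\]
Apart from the negligible term $k=i$, this is a sum of independent centered variables of size $O(d^{-1/2})$, with total variance tending to $1$. So $\xi_i$ is asymptotically standard normal, with bounded fourth moment. For $i\ne i'$, the variables $\xi_i,\xi_{i'}$ become independent when their one shared term is removed. By Chebyshev's inequality, the empirical law of $(\sigma_i,\xi_i)$ converges in probability, together with its second moments, to the law of $(s,\mathsf g)$. Here $s$ is a uniform sign and $\mathsf g$ is an independent standard normal variable.

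\medskip\noindent\textbf{Step 2: The eigenvectors.} Let $c=(F_+(\lambda_n)+F_-(\lambda_n))/2$, which has a negative limit by Theorem~\ref{thm:count}. Put $e=\one+u/c$, so that $c\one\one^T+u\one^T+\one u^T=c\,ee^T-uu^T/c$. Since $\sqrt d\,D(\lambda_n)\to x\lambda D'(\lambda)=2z\tau$, Theorem~\ref{thm:expansion} gives
\begin{equation}\label{eq:three}
M=c\,ee^T+\frac{\tau}{2\sqrt d}\big(2z\,\sigma\sigma^T+\sigma\xi^T+\xi\sigma^T\big)+\oP(nd^{-1/2})
\end{equation}
in operator norm. By Step 1, the Gram matrix of $e,\sigma,\xi$, divided by $n$, tends to the identity. Orthogonalize these vectors in this order, and rescale the last two to length $\sqrt n$. This leaves $e$ unchanged and moves $\sigma,\xi$ by $\oP(\sqrt n)$, so~\eqref{eq:three} remains valid. Its main part then has the nonzero eigenvalues
\[
c\|e\|^2\qquad\text{and}\qquad\frac{\tau n}{2\sqrt d}\,\nu,\quad\nu=z\pm\sqrt{1+z^2},
\]
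with eigenvectors $e$ and $\nu\sigma+\xi$. These eigenvalues are separated from each other and from $0$ by at least a constant times $nd^{-1/2}$. By Weyl's inequality and the Davis--Kahan theorem, the three eigenvalues of $M$ of largest absolute value are asymptotic to them, and the corresponding unit eigenvectors differ by $\oP(1)$.

Let $m=|z|+\sqrt{1+z^2}$. Up to signs and errors of norm $\oP(\sqrt n)$, the two columns of $\sqrt n\,V$ are therefore
\[
\one\qquad\text{and}\qquad\frac{m\sigma\pm\xi}{\sqrt{1+m^2}} .
\]
When $z=0$ the sign in front of $\xi$ may be random, but both signs give the same limiting empirical law. Lemma~\ref{lem:kmeans} now shows that $\err\to\Phi(-m)$ in probability.
\end{proof}

\appendix
\section{Properties of optimizers for \texorpdfstring{$k$}{k}-means}\label{app}

Let $s$ and $\mathsf g$ be as above. Recall that weak convergence together with convergence of second moments is convergence in the Wasserstein distance $W_2$.

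\begin{lem}\label{lem:kmeans}
Let $m,c>0$. Suppose that the empirical law of random labeled points $(\sigma_i,y_i)\in\{\pm1\}\times\R^2$ converges in $W_2$, in probability, to the law of $\big(s,(1,c(ms+\mathsf g))\big)$. Then step (S2) with $K=2$, applied to the $y_i$, has $\err\to\Phi(-m)$ in probability.
\end{lem}
\begin{proof}
We first show that the limit law has a unique optimal pair of centers, which splits it at $ms+\mathsf g=0$. The variable $Y=|ms+\mathsf g|$ has density $\phi(y)\propto e^{-y^2/2}\cosh(my)$ on $[0,\infty)$. Its hazard rate $\mathsf h(y)=\phi(y)/\PR(Y>y)$ is nondecreasing, by an argument of Glaser~\cite{Glaser}. Indeed, $\mathsf h'=\mathsf h(\mathsf h-\psi)$, where $\psi(y)=-\phi'(y)/\phi(y)=y-m\tanh(my)$ is convex with $\psi(0)=0$. If $\psi(y)\le0$, then $\mathsf h'(y)>0$. If $\psi(y)>0$, then $\psi$ increases on $[y,\infty)$, so $\phi(y)=\int_y^\infty\psi\phi\ge\psi(y)\PR(Y>y)$ and $\mathsf h'(y)\ge0$.

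Optimal centers lie on the line supporting the law, and they are the means of the two half-lines cut at their midpoint. By scaling and symmetry, suppose that the cut is at $ms+\mathsf g=x>0$. Let $r=\PR(Y>x)$ and $\delta=\E[Y-x\mid Y>x]$. The two means are $x+\delta$ and $-(x+\delta)r/(2-r)$, and their midpoint is $x$ only if $x=\delta(1-r)$. But monotonicity of $\mathsf h$ gives $\delta\le1/\mathsf h(x)$ and $1-r<-\log r\le x\,\mathsf h(x)$. This is a contradiction, so the cut is at $0$.

The rest is the consistency argument of Pollard~\cite{Pollard}. Pass to a subsequence along which the empirical laws converge almost surely. For any pair of centers, the square root of the average cost is $1$-Lipschitz in $W_2$. So the chosen pairs form a minimizing sequence for the limit law. No center can escape to infinity, since one center is strictly worse than two. Hence the pairs converge to the unique optimum. The bisector of the limiting centers has limiting mass zero, so $\err\to\PR(s(ms+\mathsf g)<0)=\Phi(-m)$.
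\end{proof}

\end{document}
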